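# How Many Certificates Does a Monopolist Need? A Sharp Bound for Finitely Many Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist sells tests to a privately informed sender, who seeks acceptance from a receiver inclined to reject him. For two sender types and a countable set of accepted signals, Chopra (2024) shows that revenue-maximizing menus are generated by menus with at most three accepted signals. This paper finds the exact bound for any finite number $n$ of types. For every Borel acceptance set that excludes the uninformative signal, each revenue-maximizing menu is a mixture of revenue-maximizing menus with at most $n^2-1$ accepted signals in total. For every $n\ge2$ there is a market in which every revenue-maximizing menu needs that many. With two types, all optimal menus are found in closed form when the accepted likelihood ratios are positive, stay away from one, and include a finite ratio above one. For threshold standards and any $n$, a single inequality decides whether an optimal menu gives the receiver his first best.

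## Introduction

A seller, borrower or job candidate often knows more about his quality than the party who must accept or reject him. A certifier can profit from this gap by selling tests. If she offers several tests and the purchase is private, a certificate is informative for two reasons. Its likelihood depends on quality, and senders of different quality buy different tests. The certifier may therefore want many passing grades, although the final decision is binary.

This paper asks how many. Chopra (2024) introduced the game studied here, with one high and one low type. His Theorem 3 says that, for a countable acceptance set, refined equilibrium menus are generated by menus with at most three accepted signals in the high type's test and two in the low type's. The proof moves probability between ordered likelihood ratios, and so depends on there being two types.

The main result, Theorem 1, is that the exact number for $n$ types is $n^2-1$. The upper bound allows any Borel acceptance set that excludes the uninformative signal. The lower bound holds for every $n\ge 2$, even when the receiver wants to accept only one type. In the market I construct, that type's test alone must have $n^2-1$ passing grades.

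Two further results complement this bound. Theorem 2 solves the two-type problem explicitly, outside three boundary cases that are treated separately. Maximal revenue depends on the acceptance set through only three numbers, and one sign determines the form of the optimal menu. Proposition 1 extends Chopra's separation threshold to any finite number of types when the receiver uses threshold standards.

Section 1 sets up the model. Sections 2 and 3 define obedient and optimal menus. Section 4 states the results, and Section 5 relates them to earlier work. Proofs are in the appendix.

## 1 Model

The model is that of Chopra (2024), with $n\ge2$ types in place of two.

### 1.1 Timing

The certifier publicly posts a menu of experiments with upfront prices. The sender learns his type and privately buys at most one experiment. The receiver sees the realized signal, but not the purchase, and accepts or rejects.

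### 1.2 Sender and Receiver

Type $t\in\{0,\dots,n-1\}$ has prior probability $\mu_t>0$. Every type values acceptance at $1$ and rejection at $0$, and has quasilinear utility.

The receiver gains $v_t\ne0$ from accepting type $t$ rather than rejecting him. The *good* types are $G=\{t:v_t>0\}\neq\varnothing$, and the *bad* types are $B=\{t:v_t<0\}$. The receiver is pessimistic:
$$\sum_t\mu_tv_t<0 .$$

### 1.3 Information

A signal is identified with its vector of likelihoods, up to scale. It is thus a point $x$ of the simplex $\Delta\subset\mathbb R^n$. An experiment is a finite Borel measure $\nu$ on $\Delta$ with $\int x\,d\nu=\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. A sender of type $s$ who buys it draws a signal from $x_s\,\nu(dx)$. In particular, a finite experiment is a list of nonnegative vectors that sum to $\mathbf 1$.

For $n=2$, a signal amounts to a likelihood ratio $e=x_0/x_1$, as in Chopra's paper.

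## 2 Equilibrium

An *acceptance set* is a Borel set $E\subset\Delta$ that does not contain the uninformative signal $\mathbf 1/n$. Chopra's Section 4 makes the same exclusion. Buying nothing is represented by buying the uninformative experiment at price zero.

A menu $m=(\nu_t,\rho_t)_t$ assigns each type an experiment and a price $\rho_t\in[0,1]$. Write
$$a_{st}=\int_E x_s\,d\nu_t,\qquad U_s=a_{ss}-\rho_s,\qquad \operatorname{rev}(m)=\sum_t\mu_t\rho_t .$$
Thus $a_{st}$ is the probability that type $s$ is accepted if he buys item $t$. Let $A=(a_{st})$, with columns $A_t$.

The menu is *obedient* for $E$ if
$$U_s\ge0\quad\text{and}\quad U_s\ge a_{st}-\rho_t\qquad\text{for all }s,t, \tag{1}$$
and the signed measure $D(dx)=\sum_t\mu_tv_tx_t\,\nu_t(dx)$ satisfies
$$D\ge0\ \text{ on }E, \tag{2}$$
$$D\le0\ \text{ on }\Delta\setminus E. \tag{3}$$
An indifferent sender buys his own item.

**Remark 1.** Chopra's definition of obedience omits (3), while his tie-breaking rule for the receiver makes it strict. All results below hold under either convention, with the same proofs. Each construction either keeps the rejected part of a given menu up to a positive factor, or rejects only bad types on path.

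## 3 Refinement

Under Chopra's consistent-evaluation refinement, the receiver keeps his acceptance set after the certifier deviates, provided it remains rational to do so. Chopra's Lemma 3 shows, for two types, that this selects the menus that maximize revenue among those obedient for the on-path acceptance set.

I take this property as the definition for $n$ types. A menu is *optimal for $E$* if it maximizes revenue among menus obedient for $E$. The set of these menus is $\mathcal M^r_E$, which may be empty. All results are statements about $\mathcal M^r_E$, and their proofs use no result of Chopra's paper.

## 4 Equilibrium Outcomes

### 4.1 Separating Equilibrium

A menu is *separating* if $a_{ii}=1$ for all $i\in G$ and $a_{jj}=0$ for all $j\in B$. Given numbers $e_j\in(1,\infty)$ for $j\in B$, the associated *threshold standard* is
$$E=\{x\in\Delta: x_i\ge e_jx_j\ \text{ for all }i\in G,\ j\in B\}.$$

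**Proposition 1.** *A threshold standard admits a separating optimal menu if and only if*
$$\sum_{j\in B}\frac{\mu_j}{e_j-1}\le\mu(G).$$
*If the inequality is strict, every optimal menu is separating.*

*Proof.* See Appendix A.2.

The left side is the most the certifier can collect from bad types per unit of rent left to each good type. The right side is the cost of that rent. With a common threshold $e$, the condition is $e\ge1/\mu(G)$. This extends the threshold in Chopra's Theorem 1.

### 4.2 Structure of Equilibrium Certificates

A menu *uses at most $k$ accepted signals* if the restriction of $\sum_t\nu_t$ to $E$ is carried by at most $k$ points. The count covers the whole menu.

A menu is a *mixture* of menus $m^\omega$ with the same prices if, for some probability measure $P$, we have $\nu_t(F)=\int\nu_t^\omega(F)\,dP(\omega)$ for all $t$ and all Borel sets $F$.

**Theorem 1.** *Let $n\ge2$.*

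*(a) For every acceptance set $E$, every $m\in\mathcal M^r_E$ is a mixture of menus in $\mathcal M^r_E$ that each use at most $n^2-1$ accepted signals. These menus have the same prices, matrix $A$ and rejected parts as $m$.*

*(b) There are a market with $n$ types, exactly one of them good, and an acceptance set $E$ with $n^2-1$ points, with the following properties. Optimal menus exist. They all have the same prices and the same restriction to $E$. In each of them, the good type draws every signal in $E$ with positive probability.*

*Proof.* See Appendices A.3 and A.4.

The matrix $A$ has $n^2$ entries, so counting moments gives a bound of $n^2$. Optimality removes one dimension. If reweighting the signals in use could move $A$ in every direction, the certifier could move it toward the all-ones matrix and raise her prices.

Part (b) shows that nothing more can be removed, even if one asks only to preserve revenue. In the construction, each of the $n-1$ bad types shares $n$ signals with the good type, and no signal is shared by two bad types. Another $n-1$ signals are reserved for the good type.

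### 4.3 Equilibrium Characterization with Two Types

Let $h=0$ be good and $l=1$ be bad. Put $\mu=\mu_h$ and
$$\lambda=\frac{\mu v_h}{(1-\mu)|v_l|}\in(0,1),$$
which is Chopra's $l(\mu)$. Index signals by $e=x_h/x_l$, and let $E\subset(0,\infty]\setminus\{1\}$. Let $\eta_t$ be the restriction to $E$ of the signal distribution that item $t$ generates for a high type.

Define
$$b=\sup\big(E\cap(0,1)\big),\qquad c=\inf\big(E\cap(1,\infty]\big),\qquad d=\sup E,$$
with $b=0$ if $E\cap(0,1)$ is empty. These are the mildest accepted bad news, the mildest accepted good news, and the strongest accepted news.

Suppose $b<1<c<\infty$. Put $\gamma=1/c$, $\delta=1/d$, and
$$\kappa=1-\gamma+b(\gamma-\delta),\qquad q_0=\frac{\lambda b(1-\delta)}{\kappa},\qquad H=(1-\mu)(\gamma-\lambda b)-\mu\kappa .$$
Set $W(q_0)=0$. If $H\ge0$, then $\gamma>\lambda b$, and we also define
$$W(q)=\frac{\kappa(q-q_0)}{\gamma-\lambda b},\qquad q_1=\min\left\{\lambda,\ \frac{\gamma-\lambda b\delta}{1-\lambda b+b(\gamma-\delta)}\right\}.$$
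Finally, let
$$Q=\begin{cases}\{q_0\}&\text{if }H<0,\\ [q_0,q_1]&\text{if }H=0,\\ \{q_1\}&\text{if }H>0.\end{cases}$$

**Theorem 2.** *Let $n=2$, and let $E\subset(0,\infty]\setminus\{1\}$ be Borel with $b<1<c<\infty$. An obedient menu is optimal if and only if it has the following form for some $q\in Q$, with $W=W(q)$.*

1. *The prices are $\rho_l=q$ and $\rho_h=1-W$.*
2. *The measure $\eta_l$ is carried by $\{b,c\}$, with*
$$\eta_l(b)=\frac{b\,[(1-\gamma)q-\gamma W]}{1-b\gamma},\qquad \eta_l(c)=\frac{(1-b)q+W}{1-b\gamma}.$$
3. *We have $\eta_h=\frac{1}{\lambda e}\eta_l+(1-\frac q\lambda)\pi$. Here $\pi$ is the point mass at $d$ if $b>0$, and is any probability measure on $E$ if $b=0$.*

*Every such specification that is carried by $E$ belongs to an obedient menu. In particular, an optimal menu exists if $c,d\in E$ and $b\in E\cup\{0\}$.*

*Proof.* See Appendix A.5.

The low type is accepted with probability $q$ and earns no rent. The high type is always accepted and earns $W$. We have $0\in Q$ exactly when $b=0$ and $c\ge1/\mu$, which is Chopra's separation threshold. If $b>0$ and $H\ne0$, prices and accepted signal distributions are unique, however large $E$ is.

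**Corollary 1.** *Let $n=2$, and let $E\subset(0,\infty]\setminus\{1\}$ be any Borel set. Every optimal menu has at most two accepted signals in the low type's item. It is a mixture of optimal menus that share this property and use at most three accepted signals in total.*

*Proof.* See Appendix A.6.

This is Chopra's Theorem 3 without countability, with convex combinations read as mixtures.

**Remark 2.** Take $\mu=1/10$, $\lambda=3/4$ and $E=\{1/2,2,4\}$. Then $H=1/20$, both prices equal $13/24$, and
$$\eta_l=\left(\tfrac1{36},\tfrac{35}{36},0\right),\qquad \eta_h=\left(\tfrac4{54},\tfrac{35}{54},\tfrac{15}{54}\right).$$
Bad news is accepted on path, yet the high type would pass the low type's test with certainty. The assertion following Claim 4 in Chopra's appendix excludes this regime and so needs correction. Corollary 1 shows that his support bounds are unaffected.

## 5 Literature Review and Discussion

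The closest work is Chopra (2024). The game, the refinement, the likelihood-ratio representation and the question of small supports are his. His Lemma 6 treats two-point acceptance sets, and the sign of $H$ reduces to his cutoff when $c=d$. His Lemma 7 gives a three-signal menu with zero rent. Theorem 2 extends these calculations to general acceptance sets.

Certification responds to the adverse selection problem of Akerlof (1970), and Lizzeri (1999) is the standard model of a monopolist certifier. DeMarzo, Kremer and Skrzypacz (2019), Ali et al. (2022) and Asseyer and Weksler (2024) study test design together with disclosure. Celik and Strausz (2026) study a certifier who screens partially informed sellers. In Boleslavsky and Kolb (2025), an intermediary screens the sender's preferences and the receiver observes the test. These models differ from the present one, where the certifier takes as given which likelihood vectors are accepted.

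Bounding the number of signals by counting constraints is a familiar idea. See Kamenica and Gentzkow (2011), Le Treust and Tomala (2019), Doval and Skreta (2018), Zhong (2018) and Candogan and Strack (2023). Theorem 1(a) combines that idea with a representation theorem of von Weizsäcker and Winkler (1979) and Winkler (1988). The additional step is the saving of one dimension.

Babichenko, Talgam-Cohen and Zabarnyi (2020) show that the count for persuasion under general ex ante constraints is tight. That does not give Theorem 1(b), because here the form of the constraints and of the objective is fixed by the game. The use of nonnegative polynomials to identify extremal measures, on which Appendices A.4 and A.5 rely, is classical (Karlin and Studden, 1966).

Theorem 1(b) is a worst-case statement about acceptance sets. It leaves open the exact number of signals for restricted classes, such as monotone acceptance rules.

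## Appendix

### A.1 Useful Lemmas

The first lemma is the published result used in Theorem 1(a). It combines the description of the extreme points of a moment set with the integral representation over those points.

**Lemma 1** (von Weizsäcker and Winkler, 1979; Winkler, 1988). *Let $X$ be a Borel subset of a Euclidean space, $f:X\to\mathbb R^k$ a bounded Borel function, and $\pi$ a Borel probability measure on $X$. Then $\pi$ is a mixture of finitely supported probability measures $\pi'$ on $X$ such that $\int f\,d\pi'=\int f\,d\pi$ and the vectors $(f(x),1)$, $x\in\operatorname{supp}\pi'$, are linearly independent.*

The second lemma is a change of coordinates. Suppose $G=\{0\}$ and $x_0>0$ on $E$. Represent an accepted signal by $r=x/x_0$, so that $r_0=1$. Put
$$\eta_t=x_0\,\nu_t|_E,\qquad w_j=\frac{\mu_j|v_j|}{\mu_0v_0}\quad(j\ge1).$$
Pessimism then means $\sum_jw_j>1$.

**Lemma 2.** *In these coordinates $A_t=\int r\,d\eta_t$, and (2) is equivalent to*
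$$R:=\eta_0-\sum_{j\ge1}w_jr_j\eta_j\ge0. \tag{4}$$
*Conversely, suppose measures $\eta_t$ on $E$ and prices $\rho_t$ satisfy (1), (4) and $a_{00}=1$. Suppose each $\mathbf 1-A_t$ is a finite nonnegative combination of signals outside $E$. Then these data belong to an obedient menu.*

*Proof.* On $E$ we have $x_s\nu_t=r_s\eta_t$, and hence $D=\mu_0v_0R$. For the converse, complete each experiment by the atoms that represent $\mathbf 1-A_t$. Since $a_{00}=1$, only bad types are rejected on path, so (3) holds. ∎

### A.2 Proof of Proposition 1

Put $S=\sum_{j\in B}\mu_j/(e_j-1)$. In an obedient menu, $a_{ij}\ge e_ja_{jj}$ and $\rho_j\le a_{jj}$ for $i\in G$ and $j\in B$. So (1) gives $U_i\ge(e_j-1)a_{jj}$. With $u=\min_{i\in G}U_i$, it follows that $a_{jj}\le u/(e_j-1)$ and
$$\operatorname{rev}(m)\le\sum_{i\in G}\mu_ia_{ii}-u\,(\mu(G)-S).$$

The certifier can earn $\mu(G)$ with a separating menu. She sells the good types, at price $1$, the test that reveals only whether the type is good, and she sells the bad types nothing. This menu is therefore optimal if $S\le\mu(G)$. If $S<\mu(G)$, optimality forces $u=0$ and $a_{ii}=1$ for all $i\in G$. Then every $a_{jj}$ with $j\in B$ is zero.

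Now let $S>\mu(G)$. For $j\in B$, let $x^j$ equal $1$ on $G$, $1/e_j$ at $j$, and $0$ elsewhere. Its normalization lies in $E$. For small $\tau>0$, consider the following items.

- Each good type's item has accepted vectors $x^j/|B|$, $j\in B$, and price $1-\tau$.
- Bad type $j$'s item has the single accepted vector $\frac{\tau e_j}{e_j-1}x^j$, and price $\frac{\tau}{e_j-1}$.

Complete each item by one remainder vector. For a good type's item, the remainder is zero on $G$ and positive on $B$. For a bad type's item, it is close to $\mathbf 1$. Both kinds of remainder lie outside $E$, and only bad types draw them on path.

A good type gets $\tau$ from every item. A bad type gets zero from his own item and less from the others. Each accepted signal is drawn by a good type with probability $1/|B|$ and by a bad type with probability $O(\tau)$. So the menu is obedient for small $\tau$.

Its revenue is $\mu(G)+\tau(S-\mu(G))>\mu(G)$. A separating menu earns at most $\mu(G)$, so none is optimal. ∎

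### A.3 Proof of Theorem 1(a)

Let $m\in\mathcal M^r_E$ and $N=\sum_t\nu_t|_E$. If $N=0$ there is nothing to prove. Otherwise choose Borel densities $k_t=d\nu_t|_E/dN\ge0$ with $\sum_tk_t=1$. Define the matrix-valued function
$$f(x)=\big(x_sk_t(x)\big)_{s,t}.$$
Its entries sum to $1$, and $\int f\,dN=A$.

By (2), there is a Borel set $X\subset E$ of full $N$-measure on which $\sum_t\mu_tv_tx_tk_t(x)\ge0$. Hence, for any finite measure $N'\ge0$ on $X$, the accepted parts $k_tN'$ satisfy (2) and have matrix $\int f\,dN'$.

**Claim 1.** *There is a nonzero matrix $Y$ with $\langle Y,f(x)\rangle=0$ for $N$-almost every $x$.*

*Proof.* Suppose not. Consider the linear map $g\mapsto\int gf\,dN$ on bounded Borel functions. It is onto $\mathbb R^{n\times n}$, because a matrix orthogonal to its range is orthogonal to $f$ almost everywhere. Choose $g$ with $\int gf\,dN=J$, the all-ones matrix.

For small $\tau>0$ the function $1-\tau+\tau g$ is positive. Define
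$$\nu_t'=k_t(1-\tau+\tau g)N+(1-\tau)\nu_t|_{\Delta\setminus E},\qquad \rho_t'=(1-\tau)\rho_t+\tau .$$
Then $\int x\,d\nu'_t=\mathbf 1$, so this is a menu. Its matrix is $(1-\tau)A+\tau J$. Every payoff $a_{st}-\rho_t$ is multiplied by $1-\tau$, so (1) holds. Condition (2) holds by the observation above. Condition (3) holds because the rejected parts are only rescaled.

The new revenue is $(1-\tau)\operatorname{rev}(m)+\tau$. Optimality of $m$ therefore requires $\operatorname{rev}(m)=1$, so $a_{tt}=1$ for every $t$. But then $D(E)=\sum_t\mu_tv_t<0$, contradicting (2). ∎

Remove a null set from $X$ so that $\langle Y,f\rangle=0$ throughout $X$. Apply Lemma 1 to $\pi=N/N(X)$. To each component $\pi'$ associate the menu with the original prices and with experiments
$$N(X)\,k_t\pi'+\nu_t|_{\Delta\setminus E}.$$
This menu has matrix $A$ and is obedient, so it is optimal. The mixture of these menus is $m$.

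The entries of $f(x)$ sum to $1$, so independence of the vectors $(f(x),1)$ implies independence of the matrices $f(x)$, $x\in\operatorname{supp}\pi'$. These matrices lie in $Y^\perp$, which has dimension $n^2-1$. ∎

### A.4 Proof of Theorem 1(b)

Type $0$ is the only good type, and we use the coordinates of Lemma 2. The prior is
$$(\mu_0,\dots,\mu_{n-1})=\frac{(1,9,1,\dots,1)}{n+8}.$$
Put $q=13/24$. The target columns and prices are
$$A_0^*=A_1^*=(1,q,\dots,q),\quad \rho_0^*=\rho_1^*=q,\qquad A_j^*=\mathbf 1,\quad\rho_j^*=1\quad(j\ge2).$$
We construct weights $w_j$ and a set $E$ for which the target is the unique optimum and can be implemented on $E$ in only one way. When $n=2$, statements about indices $j\ge2$ are vacuous.

**Step 1: auxiliary distributions.** Choose a set $T$ of $n$ points in $(\frac14,\frac12)\cup(2,3)$ that meets both intervals. Choose a probability measure $\pi$ on $T$ with full support and mean $1$.

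For $2\le j\le n-1$, put $\alpha_j=10+j$ and
$$\phi_j(z)=\frac{\beta_j}{\alpha_j-z},$$
where $\beta_j$ is chosen so that $\int\phi_j\,d\pi=1$. Then $\beta_j\ge\alpha_j-3$, so
$$\phi_j\ge\tfrac34>q\quad\text{on }[0,3]. \tag{5}$$

The $n$ functions $1,z,\phi_2,\dots,\phi_{n-1}$ are linearly independent on $T$. Indeed, take a combination that vanishes on $T$ and multiply it by $\prod_j(\alpha_j-z)$. The result is a polynomial of degree at most $n-1$ with $n$ roots, so the combination vanishes identically. The poles $\alpha_j$ are distinct, so all its coefficients are zero.

Consequently, the integrals of these $n$ functions can be perturbed independently while keeping a positive weight on every point of $T$. So there are $\theta\in(0,1)$ and full-support probability measures $\pi_j$ on $T$, for $j\ge2$, such that
$$\int z\,d\pi_j=1,\qquad\int\phi_j\,d\pi_j=1,\qquad \int\theta\phi_i\,d\pi_j=1\quad(i\ge2,\ i\ne j). \tag{6}$$

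**Step 2: polynomials and weights.** For small $\epsilon\ge0$, define linear forms on $\mathbb R^n$ by
$$
\begin{aligned}
p(r)&=r_1-\tfrac14r_0+\epsilon\sum_{s\ge2}r_s,\\
\ell_1(r)&=\tfrac94r_1-r_0-\epsilon\sum_{s\ge2}r_s,\\
\ell_j(r)&=(\alpha_j-\tfrac14)r_j-\beta_jr_0-\epsilon\sum_{s\notin\{0,j\}}r_s\qquad(j\ge2).
\end{aligned}
$$
On $\{r_0=1\}$, put $Z_0=p$ and $Z_j=r_jp-\ell_j$ for $j\ge1$. At $\epsilon=0$,
$$Z_0=r_1-\tfrac14,\qquad Z_1=(r_1-\tfrac12)(r_1-2),\qquad Z_j=(\alpha_j-r_1)\big(\phi_j(r_1)-r_j\big)\quad(j\ge2). \tag{7}$$

Set $w_j=\epsilon$ for $j\ge2$, and define $w_1$ by
$$p(A_0^*)=\sum_{j\ge1}w_j\ell_j(A_j^*). \tag{8}$$
At $\epsilon=0$ this reads $\frac7{24}=\frac7{32}w_1$. So $w_1$ is continuous near $\epsilon=0$, where it equals $4/3$.

**Step 3: the signals.**

**Claim 2.** *For all small $\epsilon\ge0$ there are finite sets $E_0,\dots,E_{n-1}$ of strictly positive vectors with $r_0=1$ and $r_1\neq1$ such that:*

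*(i) On $E_t$, we have $Z_t=0$ and $Z_s>0$ for every $s\ne t$.*

*(ii) For $j\ge1$, the set $E_j$ is a basis of $\mathbb R^n$, and $A_j^*=\int r\,d\eta_j^*$ for a measure $\eta_j^*$ on $E_j$ with strictly positive weights.*

*(iii) The set $E_0$ is a basis of $\ker p$, and the vector*
$$y^*=A_0^*-\sum_{j\ge1}w_j\int r_j\,r\,d\eta_j^*$$
*equals $\int r\,dR^*$ for a measure $R^*$ on $E_0$ with strictly positive weights.*

*Proof.* First let $\epsilon=0$. Let $V$ be the set of $n-1$ vertices of a simplex in $(0,\frac34)^{n-2}$ with barycenter $\bar q=(q,\dots,q)$. For $n=2$, $V$ consists of the empty vector. Put
$$E_0=\{(1,\tfrac14,y):y\in V\},\qquad E_1=\{(1,\tfrac12,y):y\in V\}\cup\{(1,2,\bar q)\}.$$
For $j\ge2$, let $E_j$ contain one point for each $z\in T$, with coordinates
$$r_0=1,\qquad r_1=z,\qquad r_j=\phi_j(z),\qquad r_i=\theta\phi_i(z)\quad(i\ge2,\ i\ne j).$$

Property (i) follows from (5), (7), the choice of $T$, and $\theta<1$.

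The set $E_1$ is a basis, since it has $n-1$ independent points in the hyperplane $r_1=r_0/2$ and one point outside it. The measure $\eta_1^*$ puts $1/36$ on $(1,2,\bar q)$ and spreads $35/36$ evenly over the other points. For $j\ge2$, the set $E_j$ is a basis by Step 1, and (6) shows that the weights $\pi_j$ represent $\mathbf 1$. This proves (ii).

The $n-1$ points of $E_0$ are independent and lie in $\ker p$. Also
$$y^*=(1,q,\bar q)-\tfrac43\left(q,\tfrac{17}{48},q\bar q\right)=\tfrac5{18}\left(1,\tfrac14,\bar q\right).$$
So (iii) holds with $R^*$ uniform of total mass $5/18$.

Now let $\epsilon$ vary. At $\epsilon=0$ we have $\partial Z_0/\partial r_1=1$ on $E_0$ and $\partial Z_1/\partial r_1=\pm\frac32$ on $E_1$. For $j\ge 2$ we have $\partial Z_j/\partial r_j=r_1-\alpha_j\ne0$ on $E_j$. By the implicit function theorem, each point of $E_t$ can be moved continuously in the indicated coordinate so that $Z_t=0$ continues to hold.

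The strict inequalities, the linear independence and the positivity of the weights in (ii) persist by continuity. Since $r_jp=\ell_j$ on $E_j$, equation (8) gives
$$p(y^*)=p(A_0^*)-\sum_{j\ge1}w_j\ell_j(A_j^*)=0 .$$
Thus $y^*$ remains in $\ker p$, which is the span of $E_0$. Its coordinates in that basis vary continuously, so they remain positive. ∎

Fix a small $\epsilon>0$. Take $v_0=1/\mu_0$ and $v_j=-w_j/\mu_j$ for $j\ge1$. The receiver is pessimistic because $w_1>1$.

Let $E=\bigcup_tE_t$. By (i) the union is disjoint, so
$$|E|=(n-1)+n(n-1)=n^2-1.$$
Put $\eta_0^*=R^*+\sum_jw_jr_j\eta_j^*$. This measure charges every point of $E$. The measures $\eta^*_t$ satisfy (4) and have matrix $A^*$.

At prices $\rho^*$, every bad type gets zero from every item. Type $0$ gets $1-q$ from items $0$ and $1$, and zero from the others. So (1) holds. Each $\mathbf 1-A_t^*$ is nonnegative with zeroth coordinate $0$, so it is zero or proportional to a signal outside $E$. Lemma 2 gives an obedient menu $m^*$.

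**Step 4: optimality and uniqueness.** Let $m$ be any obedient menu. By (4) and Claim 2(i),
$$\Phi(A):=p(A_0)-\sum_{j\ge1}w_j\ell_j(A_j)=\int Z_0\,dR+\sum_{j\ge1}w_j\int Z_j\,d\eta_j\ge0. \tag{9}$$
By (8), $\Phi(A^*)=0$. Write
$$\Phi(A)=\sum_{s\ne t}Y_{st}a_{st}-\sum_tY_{tt}a_{tt}.$$
For $\epsilon>0$, every $Y_{st}$ is strictly positive. As $\epsilon\to0$,
$$(Y_{00},Y_{10},Y_{01},Y_{11})\to\left(\tfrac14,1,\tfrac43,3\right),$$
and all other $Y_{st}$ tend to $0$.

Introduce the nonnegative slacks $\sigma_{st}=1-a_{st}$ and $I_{st}=U_s+\rho_t-a_{st}$. Note that $I_{ss}=0$. Put
$$\xi=\rho_1-q,\qquad \zeta=\rho_0-\rho_1=\sigma_{01}-\sigma_{00}-I_{01}.$$
Then
$$
a_{st}-a^*_{st}=\begin{cases}
-\sigma_{st}&\text{if }s=0\text{ or }t\ge2,\\
\xi+\zeta+U_s-I_{s0}&\text{if }s\ge1,\ t=0,\\
\xi+U_s-I_{s1}&\text{if }s\ge1,\ t=1,
\end{cases}
$$
and
$$(n+8)\big(\operatorname{rev}(m)-\operatorname{rev}(m^*)\big)=10\xi+\zeta-\sum_{j\ge2}(\sigma_{jj}+U_j). \tag{10}$$

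Substitute these expressions into $\Phi(A)=\Phi(A-A^*)$. The coefficient of $\xi$ tends to $1-3=-2$ as $\epsilon\to0$. So there is $K>0$, tending to $5$, for which $\xi$ cancels from
$$L=(n+8)\big(\operatorname{rev}(m)-\operatorname{rev}(m^*)\big)+K\Phi(A).$$
After expanding $\zeta$, the quantity $L$ is a linear combination of the following nonnegative variables.

| Variable | Coefficient in $L$ |
|---|---|
| $I_{st}$, for $s\ge1$, $t\le1$, $s\ne t$ | exactly $-KY_{st}$ |
| $\sigma_{st}$, for $t\ge2$, $s\ne t$ | exactly $-KY_{st}$ |
| $\sigma_{00}$ | tends to $-6+\frac54$ |
| $\sigma_{01}$ | tends to $6-\frac{20}3$ |
| $I_{01}$ | tends to $-6$ |
| $U_1$ | tends to $-10$ |
| $U_j$ and $\sigma_{jj}$, for $j\ge2$ | tends to $-1$ |

The coefficients do not depend on $m$, and all are strictly negative for small $\epsilon>0$. Hence $L\le0$. With (9), this gives $\operatorname{rev}(m)\le\operatorname{rev}(m^*)$, so $m^*$ is optimal.

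If $m$ is also optimal, then $\Phi(A)=0$ and every variable in the table vanishes. Equation (10) then gives $\xi=0$. Hence $A=A^*$ and $\rho=\rho^*$.

Equality in (9) forces $\eta_j$ to be carried by $E_j$ for $j\ge1$, and $R$ to be carried by $E_0$. By Claim 2(ii), $\eta_j=\eta_j^*$ for $j\ge1$. Then $\int r\,dR=y^*$, so $R=R^*$ by Claim 2(iii). Therefore $\eta_0=\eta_0^*$, which charges all $n^2-1$ points of $E$. ∎

### A.5 Proof of Theorem 2

Write $r=1/e$, now a scalar. Condition (4) becomes $R=\eta_h-r\eta_l/\lambda\ge0$. Expanding the right side below gives the identity
$$\lambda b(a_{lh}-\delta a_{hh})-(\kappa+\gamma)a_{ll}+\gamma a_{hl}=\lambda b\int(r-\delta)\,dR+\int(r-\gamma)(br-1)\,d\eta_l. \tag{11}$$
Both integrands are nonnegative on $E$. Indeed, $r\ge\delta$ there, and either $r\le\gamma<1$, or $b>0$ and $r\ge1/b$.

**Step 1: the listed menus are obedient.** We check this for $q=q_0$ and, when $H\ge0$, for every $q\in[q_0,q_1]$, provided the measures are carried by $E$.

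Since $\kappa(\lambda-q_0)=\lambda(1-\gamma)(1-b)$, we have $q_0<\lambda$. When $H\ge0$, the second term in the definition of $q_1$ is the solution of $q+W(q)=1$. It exceeds $q_0$, and its difference from $\lambda$ has the sign of $\gamma-\lambda$. So in all the cases considered, $q\le\lambda$, $W\ge0$ and $q+W\le1$.

Next, $(1-\gamma)q-\gamma W\ge0$. This is clear at $q_0$. The expression is affine in $q$, and at $q_1$ it equals
$$\frac{\lambda b(1-\gamma)(\gamma-\lambda)}{\gamma-\lambda b}\quad\text{if }\gamma\ge\lambda,\qquad\qquad \frac{b(\gamma-\delta)(\lambda-\gamma)}{1-\lambda b+b(\gamma-\delta)}\quad\text{if }\gamma<\lambda .$$
Thus the stated measures are nonnegative.

They give $a_{hl}=q+W$, $a_{ll}=q$ and $a_{hh}=1$. When $b=0$, this computation uses $(1-\gamma)q=\gamma W$.

If $b>0$, the right side of (11) vanishes. Together with $\kappa(q-q_0)=(\gamma-\lambda b)W$, this yields $a_{lh}=1-W$. If $b=0$, then $a_{lh}\le\gamma\le1-W$, because $W=(1-\gamma)(q+W)\le1-\gamma$.

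So (1) holds, with $U_l=0$ and $U_h=W$. Since $a_{lt}\le a_{ht}\le1$ for both items, each can be completed with the signals $e=1$ and $e=0$. Lemma 2 gives obedience.

The revenue is $\mu+(1-\mu)q-\mu W$. For $q\in Q$ it equals
$$V^*=\mu+(1-\mu)q_0+\begin{cases}0&\text{if }H\le0,\\[2pt] H\,\dfrac{q_1-q_0}{\gamma-\lambda b}&\text{if }H>0.\end{cases}$$
This expression is continuous in $(b,\gamma,\delta)$. If some of $b,c,d$ are not in $E$, approximate them by points of $E$, keeping $b=0$ if it is zero, and use the corresponding menus. Hence the supremum of revenue is always at least $V^*$.

**Step 2: no menu earns more.** Take any obedient menu, and now put $q=a_{ll}$ and $W=U_h-U_l$. Conditions (1) and (4) give
$$a_{hl}\le q+W,\qquad a_{lh}\le a_{hh}-W,\qquad q\le\lambda .$$

Suppose $W<0$. Then
$$a_{lh}-\delta a_{hh}=(1-\delta)a_{lh}+\delta(a_{lh}-a_{hh})\le1-\delta-\delta W.$$
So (11) gives $\kappa(q-q_0)\le(\gamma-\lambda b\delta)W\le0$. Since $U_l>0$, revenue is strictly below $\mu+(1-\mu)q_0\le V^*$.

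Suppose $W\ge0$. Then
$$\operatorname{rev}(m)=\mu a_{hh}+(1-\mu)q-\mu W-U_l\le\mu+(1-\mu)q-\mu W. \tag{12}$$
Also $a_{lh}-\delta a_{hh}\le1-\delta-W$. Use this in (11), first with $a_{hl}\le q+W$ and then with $a_{hl}\le1$, to obtain
$$\kappa(q-q_0)\le(\gamma-\lambda b)W, \tag{13}$$
$$\kappa(q-q_0)+\gamma q+\lambda bW\le\gamma. \tag{14}$$

If $H<0$, then (12) and (13) give $\operatorname{rev}(m)\le V^*+HW/\kappa$. So revenue is at most $V^*$, and equality requires $W=0$ and $q=q_0$.

If $H\ge0$, then (13) says $W\ge W(q)$. Substituting this in (14) gives $q+W(q)\le1$, so $q\le q_1$. For $q<q_0$, (12) puts revenue strictly below $V^*$. For $q\in[q_0,q_1]$,
$$\operatorname{rev}(m)\le\mu+(1-\mu)q_0+H\frac{q-q_0}{\gamma-\lambda b}\le V^*.$$
Equality requires $W=W(q)$ and $q\in Q$.

**Step 3: the case of equality.** By Steps 1 and 2, a menu is optimal exactly when it is obedient and earns $V^*$. Such a menu has $q\in Q$ and $W=W(q)$, with equality in (12) and (13).

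Equality in (12) gives $a_{hh}=1$ and $U_l=0$, which determines the prices. Since $\gamma>0$, equality in (13) gives $a_{hl}=q+W$. It also makes both terms on the right of (11) vanish.

Thus $\eta_l$ is carried by $\{b,c\}$, or by $\{c\}$ if $b=0$. Its mass is $q+W$ and $\int r\,d\eta_l=q$, which gives the stated weights. Finally, $R$ has mass $1-q/\lambda$, and it is carried by $\{d\}$ if $b>0$. ∎

### A.6 Proof of Corollary 1

It suffices to show that, in any optimal menu, $\eta_l$ is carried by at most two points. Almost every component in Theorem 1(a) then has its $\eta_l$ carried by the same points. Theorem 2 covers $b<1<c<\infty$, and three cases remain.

*Case I: $E\subset(0,1)$.* Adding the two incentive constraints gives $\int(r-1)\,d\eta_h\le\int(r-1)\,d\eta_l$. Here $r>1$, so (4) gives $\eta_l\le\lambda\eta_h$. Since $\lambda<1$, both measures vanish.

*Case II: $b<1$ and $E\cap(1,\infty]=\{\infty\}$.* Steps 1 and 2 of Appendix A.5 apply with $\gamma=\delta=0$, for which $H<0$. At an optimum the right side of (11) still vanishes. So $\eta_l$ is carried by $\{b,\infty\}$.

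*Case III: $E$ meets $(1,\infty]$, and $b=1$ or $c=1$.* We show that no optimal menu exists. Since $a_{ll}\le\lambda$, revenue is at most $\mu+(1-\mu)\lambda$. The menus of Appendix A.5, built on subsets of $E$, approach this bound:

- If $b=1$, use $\{b',c'\}\subset E$ with $c'>1$ fixed and $b'\uparrow1$. Then $q_0=\lambda b'$ and $W=0$.
- If $c=1$, use $\{c'\}\subset E$ with $c'\downarrow1$. Then eventually $q_1=\lambda$ and $W=\lambda(c'-1)$.

A menu attaining the bound has $a_{hh}=1$, $a_{ll}=\lambda$ and $U_h=U_l=0$. Hence $R=0$, so $\eta_h=r\eta_l/\lambda$. The incentive constraints then give $\int r\,d\eta_h\le1$ and $\int r^{-1}d\eta_h\le1$. This is impossible, because $\eta_h$ is a probability measure and $r+r^{-1}>2$ on $E$. ∎
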